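# The Exact Dense Gain of Convolutional Arithmetic Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Dense connections let a layer of a convolutional network read the channels of several earlier layers. For convolutional arithmetic circuits (ConvACs), their benefit is measured by the dense gain: the factor by which a standard network must be widened to compute the same function. Earlier work stated upper bounds on this factor, and a value only for narrow networks of growth rate one. We determine the gain exactly for every depth, growth rate, initial width and rate of width decay or increase, outside one explicit degenerate family. The value holds with probability one, and under mild conditions it is also necessary for approximation. This settles the question left open in the earlier work and shows that its upper bounds are incorrect. In the degenerate family we determine the gain up to a small additive error and show that the weak and strong gains can differ.

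## 1 Introduction

Architectures such as DenseNet (Huang et al., 2017) concatenate the outputs of earlier layers to the input of later ones. A network without these connections can imitate them by spending channels on copies. It is natural to ask how many of those extra channels are necessary.

ConvACs, which have linear activations and product pooling, make this a question about tensors. Cohen et al. (2016) identified them with hierarchical tensor decompositions and proved that depth is exponentially efficient. Matricization ranks were then used to study channel numbers (Levine et al., 2017), overlapping receptive fields (Sharir & Shashua, 2017) and interconnected dilated networks (Cohen et al., 2017). For tree tensor networks with unrestricted cores, matricization ranks give the minimal widths exactly (Hackbusch & Kühn, 2009; Ye & Lim, 2018; Jovcheva et al., 2025). In a ConvAC the width also limits the tensor rank of each core, so those results do not determine it.

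The closest work is *A Tensor Analysis on Dense Connectivity via Convolutional Arithmetic Circuits* (Anonymous), which we call DC. It considers $M$ input features, $L$ layers of widths $r_l=\lambda^l r$, and growth rate $k$. It defines a weak gain $G_w$, attained with positive probability, and a strong gain $G_s$, attained with probability one. For $r\le M$ and $\lambda\le1$, its Theorems 5.1–5.3 state that:

- $G_w\le M/(\lambda r)$;
- $G_w\le 1+1/\lambda$ if $k=1$;
- $G_s=1+1/\lambda$ if $k=1$ and $r\le\sqrt M/(1+\lambda)$.

The strong gain outside the last regime is left open, and we know of no later result on it.

In this work we compute both gains. For $r\le M$, $\lambda\le1$ and $1\le k<L$, our formula reads

$$
G_w=G_s=\sum_{q=0}^{k-1}\lambda^{-q}+\lambda^{1-k}\max\left\{\frac Mr,\frac1\lambda\right\}, \tag{1}
$$

except when $k=1$, $r_1=1$ and $M>r^2$. The general formula also covers $r>M$, $\lambda>1$ and $k\ge L$.

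Equation (1) corrects DC as well as extending it. For $M=16$, $r=2$ and $\lambda=k=1$ the gain is $9$, whereas the two upper bounds above give $8$ and $2$. The decisive layer can need more channels than any matricization rank along the tree. We handle it by combining the substitution method with a secant variety argument, and with Strassen's commutator bound.

Section 2 collects the tools. Section 3 characterizes the widths needed to realize a given tensor. Section 4 computes these widths for densely connected circuits, and Section 5 derives the gain. Proofs are in the appendices.

## 2 Preliminaries

All spaces are real, and $[n]=\{1,\dots,n\}$. The *rank* of $\mathcal T\in V_1\otimes V_2\otimes V_3$ is the least number of terms $x\otimes y\otimes z$ with sum $\mathcal T$. Its *border rank* is the least $R$ such that $\mathcal T$ is a limit of tensors of rank at most $R$. Both are at least the rank of every matricization, and neither increases when linear maps are applied to the factors.

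For a subspace $W\subseteq V_1\otimes V_2$, let $R(W)$ be the least number of products $x\otimes y$ whose span contains $W$. If $W$ is the span of the slices of $\mathcal T$ along $V_3$, then $\operatorname{rank}\mathcal T=R(W)$. We identify $x\otimes y$ with $xy^{\mathrm T}$. We use two classical tools.

**Substitution** (see Landsberg & Michałek, 2017). Suppose $P\subseteq W\subseteq E$, where $E$ is spanned by $R$ products. Then $\dim E/P\le R-\dim P$. Hence, modulo $P$, the space $W$ lies in the span of at most $R-\dim P$ products.

**Strassen's bound** (Strassen, 1983; see also Koiran, 2020). A tensor with $m\times m$ slices $Z_0,Z_1,Z_2$, where $Z_0$ is invertible, has border rank at least

$$
m+\tfrac12\operatorname{rank}\left(Z_1Z_0^{-1}Z_2-Z_2Z_0^{-1}Z_1\right). \tag{2}
$$

Random weights are drawn from a distribution with an everywhere positive density. All such distributions have the same null sets, so in proofs we take independent Gaussian weights. We write "a.s." for "with probability one". A polynomial in the weights that is nonzero at one point is nonzero a.s.

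## 3 Convolutional Arithmetic Circuits and Their Minimal Widths

Throughout, $M\ge2$, $L\ge2$ and $N=2^L$. Given linearly independent features $f_1,\dots,f_M$, a score function on $N$ patches is

$$
h(\mathbf x_1,\dots,\mathbf x_N)=\sum_{d_1,\dots,d_N}\mathcal A_{d_1,\dots,d_N}\prod_{i=1}^N f_{d_i}(\mathbf x_i).
$$

We identify $h$ with $\mathcal A\in(\mathbb R^M)^{\otimes N}$.

Pooling follows the complete binary tree on the patches. Leaves have height $0$, and $v',v''$ denote the children of a node $v$. In a *standard ConvAC* of widths $r'_0,\dots,r'_{L-1}$, a node $v$ of height $l<L$ holds $r'_l$ channels $\phi_v^\alpha\in(\mathbb R^M)^{\otimes 2^l}$. At a leaf these are arbitrary vectors. At any other node they are arbitrary linear combinations of the products $\phi_{v'}^\alpha\otimes\phi_{v''}^\alpha$. The tensor $\mathcal A$ is one such combination at the root.

Let $U_v$ be the column space of the matricization of $\mathcal A$ whose rows are indexed by the modes below $v$. For an internal node $v$, let $\mathcal A_v$ be $\mathcal A$ regrouped into three factors: the modes below $v'$, those below $v''$, and the rest. Thus $\operatorname{rank}\mathcal A_v=R(U_v)$. Put

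$$
w_l(\mathcal A)=\max\{\operatorname{rank}\mathcal A_v:\ v\text{ has height }l+1\}.
$$

**Proposition 1.** *A standard ConvAC of widths $r'_0,\dots,r'_{L-1}$ can realize $\mathcal A$ if and only if $r'_l\ge w_l(\mathcal A)$ for all $l$. If it can approximate $\mathcal A$ arbitrarily well, then $r'_l$ is at least the border rank of $\mathcal A_v$ for every $v$ of height $l+1$.*

**Proof.** Appendix B.1.

This adapts the usual minimal subspace description of the hierarchical Tucker format. It also locates the gap in DC, whose upper bounds infer realizability from equality of the overall CP ranks of two tensors. Realizability requires a separate condition at every node.

## 4 Densely Connected Circuits

### 4.1 Forwarding patterns

As in the theorems of DC, connections across blocks use product pooling. In this section the widths $r_0,\dots,r_{L-1}\ge1$ and the choice of forwarded channels are arbitrary.

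Let $I_{-1}=[M]$ label the features, which we regard as born in layer $-1$. Layer $l$ forwards a subset $J_l\subseteq I_{l-1}$ and creates a set $B_l$ of $r_l$ new channels. Put $I_l=J_l\sqcup B_l$ and $n_l=|I_l|$.

A node $v$ of height $l$ has *inputs* $\pi_v^i$ for $i\in I_{l-1}$. At a leaf, $\pi_v^i=e_i$, and otherwise $\pi_v^i=\phi_{v'}^i\otimes\phi_{v''}^i$. Its *outputs* (for $l<L$) and the network's tensor are

$$
\phi_v^i=\pi_v^i\quad(i\in J_l),\qquad
\phi_v^\gamma=\sum_{i\in I_{l-1}}a_i^{v,\gamma}\pi_v^i\quad(\gamma\in B_l),\qquad
\mathcal A=\sum_{i\in I_{L-1}}a_i\pi_{\rm root}^i. \tag{3}
$$

*Growth rate $k$* means that $J_l$ consists of all channels born in layers $l-k,\dots,l-1$. With $r_{-1}=M$ and $r_s=0$ for $s<-1$, this gives

$$
n_l=r_l+r_{l-1}+\dots+r_{l-k}.
$$

This is the concatenation architecture of DC. It agrees with the virtual widths given there for $k=1$ and with the parameter count given there for general $k$.

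### 4.2 Widths of the equivalent standard circuit

A standard ConvAC of widths $n_l$ can simulate (3), but some of its channels may be redundant. Define

$$
m_0=M,\qquad m_{l+1}=\min\{n_l,m_l^2\},\qquad
\omega_l=\begin{cases}m_{l+1},&l\le L-2,\\ \min\{n_{L-1},m_{L-1}\},&l=L-1.\end{cases} \tag{4}
$$

Call layer $l$ *tight* if a.s. $\operatorname{rank}\mathcal A_v=\omega_l$ at every node $v$ of height $l+1$. Call it *border-tight* if the border rank also equals $\omega_l$ a.s.

**Theorem 4.1.** *For all widths, forwarding patterns and weights, $w_l(\mathcal A)\le\omega_l$ for every $l$. Layer $L-1$ is border-tight. For $l\le L-2$ the following hold.*

*(a) If $n_l\le m_l$ or $\omega_l\le n_{l+1}$, then layer $l$ is border-tight.*

*(b) Suppose $|J_l|\le m_l$ and $q_l:=n_l-|J_{l+1}|\ge1$. Then layer $l$ is tight if*

$$
2(q_l-1)(m_l-1)<r_{l+1}(m_l^2-n_l+1). \tag{5}
$$

*It is border-tight if (5) holds with $n_l$ in place of $q_l$.*

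**Proof.** Appendix B.2.

For example, suppose $r_l\ge4$ and $n_l<2n_{l-1}$ for all $l$. Then $m_l=n_{l-1}$, and (a) or the stronger form of (b) applies to each $l\le L-2$. Whatever the forwarding pattern, all $n_l$ channels of these layers are needed, even for approximation.

## 5 The Dense Gain and Its Practical Implications

An $(L,r,\lambda,k)$ ConvAC has growth rate $k\ge1$ and positive integer widths $r_l=\lambda^lr$. We compare it with standard ConvACs of widths $\lfloor\lambda^lr'\rfloor$, where $r'$ is real.

**Definition 1** (after DC). *The weak gain $G_w$ is the largest $G$ such that, with positive probability, no standard ConvAC with $r'<Gr$ realizes $\mathcal A$. The strong gain $G_s$ is the largest $G$ for which this holds with probability one.*

By Proposition 1, $G_w$ and $G_s$ are the essential supremum and essential infimum of $\max_l w_l(\mathcal A)/r_l$. Call the parameters *exceptional* if $k=1$, $r_1=1$ and $M>r^2$. Since widths are integers, this requires $r=\lambda=1$ or $L=2$.

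**Theorem 5.1.** *For all non-exceptional $M,L,r,\lambda,k$,*

$$
G_w=G_s=\Gamma:=\max_{0\le l<L}\frac{\omega_l}{r_l}.
$$

*If $r\le M$, $\lambda\le1$ and $k<L$, then $\Gamma$ is given by (1).*

**Proof.** Appendix B.3.

For $k=1$, formula (1) becomes $1+\max\{M/r,1/\lambda\}$. A strong gain of at least $1+1/\lambda$ therefore holds up to $r=M$, which answers the question in DC. The gain exceeds that value precisely when $r<\lambda M$.

For constant width, (1) gives $k+M/r$. For decaying width, it grows exponentially in $k$. Formula (1) also holds for any number of class scores, because in its range $\omega_l=n_l$, and the standard circuit of widths $n_l$ realizes all scores at once.

**Remark 1.** Equations (8)–(9) of DC display the forwarded terms for $k=1$ as super-diagonal tensors. Read literally, with $r\le M$ and $\lambda\le1$, they describe the pattern $J_l=[r_{l-1}]\subseteq[M]$. This pattern has the same cardinalities as ours. Our proof of (1) for $k=1$ uses only Theorem 4.1, which depends only on these cardinalities. The conclusion therefore holds under either reading.

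The next theorem shows that the gain survives approximation and weight sharing.

**Theorem 5.2.** *(a) Suppose the parameters are non-exceptional, and that $k\ge2$, $r_1\ge4$ or $M\ge10$. Then a.s. $\mathcal A$ has positive distance from the set of tensors of standard ConvACs with $r'<\Gamma r$.*

*(b) Let $M\ge3$, $r\le M$, $\lambda\le1$ and $k<L$. If $k=1$, assume also $r_1\ge2$ and $2r\le M$. Suppose the dense circuit shares its weights among nodes of equal height. Then (1) and the conclusion of (a) hold, whether or not the standard circuit shares its weights.*

**Proof.** Appendices B.3 and B.4.

In the range of (b), the proof shows that every layer needs all $n_l$ channels. Layer $l$ of the dense circuit has $r_ln_{l-1}$ weights per position, while the smallest equivalent standard circuit has $n_ln_{l-1}$. Dense connections thus save exactly a factor $n_l/r_l$ in the parameters of that layer.

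Finally, the exception in Theorem 5.1 cannot be removed.

**Theorem 5.3.** *For exceptional parameters,*

$$
1+\frac{M-\lfloor\sqrt r\rfloor}{r}\le G_s\le G_w\le1+\frac{M-1}{r}<\Gamma .
$$

*If $r=4$ and $M\ge18$, then $G_s=1+(M-2)/4$ and $G_w=1+(M-1)/4$.*

**Proof.** Appendix B.5.

The two bounds coincide for $r\le3$. In the remaining exceptional cases, we determine the gains only to within $1/\sqrt r$. Those cases lead to real matrix completion with an unspecified diagonal, studied by Bernstein et al. (2018). Connections through average or max pooling are not treated here.

## References

B. Ådlandsvik. Joins and higher secant varieties. *Mathematica Scandinavica*, 61, 1987.

Anonymous. A tensor analysis on dense connectivity via convolutional arithmetic circuits. Manuscript submitted for double-blind review.

D. I. Bernstein, G. Blekherman, and R. Sinn. Typical and generic ranks in matrix completion. arXiv:1802.09513, 2018.

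N. Cohen, O. Sharir, and A. Shashua. On the expressive power of deep learning: A tensor analysis. *COLT*, 2016.

N. Cohen, R. Tamari, and A. Shashua. Boosting dilated convolutional networks with mixed tensor decompositions. arXiv:1703.06846, 2017.

W. Hackbusch and S. Kühn. A new scheme for the tensor representation. *Journal of Fourier Analysis and Applications*, 15, 2009.

G. Huang, Z. Liu, L. van der Maaten, and K. Q. Weinberger. Densely connected convolutional networks. *CVPR*, 2017.

J. Jovcheva, T. Seynnaeve, and N. Vannieuwenhoven. Minimality of tree tensor network ranks. arXiv:2509.09463, 2025.

P. Koiran. On tensor rank and commuting matrices. arXiv:2006.02374, 2020.

J. M. Landsberg and M. Michałek. Abelian tensors. *Journal de Mathématiques Pures et Appliquées*, 108, 2017.

Y. Levine, D. Yakira, N. Cohen, and A. Shashua. Deep learning and quantum entanglement: Fundamental connections with implications to network design. arXiv:1704.01552, 2017.

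O. Sharir and A. Shashua. On the expressive power of overlapping architectures of deep learning. arXiv:1703.02065, 2017.

V. Strassen. Rank and optimal computation of generic tensors. *Linear Algebra and its Applications*, 52/53, 1983.

K. Ye and L.-H. Lim. Tensor network ranks. arXiv:1801.02662, 2018.

## A Preliminary Lemmas

Let $S_v$ be the span of the inputs of $v$, and $O_v\subseteq S_v$ the span of its outputs.

**Lemma 1.** *Let $v$ have height $l<L$. Then $\dim S_v\le m_l$ for all weights, with equality a.s. Moreover, a.s. the outputs indexed by any $T\subseteq I_l$ span a space of dimension $\min\{|T|,m_l\}$.*

**Proof.** At a leaf, $S_v=\mathbb R^M$. Otherwise $S_v$ has $n_{l-1}$ generators and lies in $S_{v'}\otimes S_{v''}$. This gives the upper bound by induction.

For $0\le s\le l$, put $F_s=\bigotimes_uS_u$, where $u$ ranges over the nodes of height $s$ in the subtree of $v$. Then

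$$F_0\supseteq F_1\supseteq\dots\supseteq F_l=S_v.$$

An input or output of $v$ whose label $i$ was born in layer $s\ge0$ equals $\bigotimes_u\phi_u^i$, over the same nodes $u$. Those born in layer $-1$ are the linearly independent tensors $e_i^{\otimes2^l}$.

List any family of inputs, or any family of outputs, in order of birth. Consider a member $i$ born in layer $s\ge0$, and let $Z$ be the span of the preceding members. Neither $Z$ nor $F_s$ depends on the weights $a^{u,i}$. As these weights vary, the factors $\phi_u^i$ range independently over the spaces $S_u$, so their products span $F_s$. Unless $Z\supseteq F_s$, the new member therefore lies outside $Z$ a.s.

Consequently, for $l\ge1$, the inputs a.s. either are independent or span all of $F_{l-1}$. By induction, $\dim S_v=\min\{n_{l-1},m_{l-1}^2\}=m_l$. Likewise, a family of outputs a.s. either is independent or spans $F_l=S_v$. ∎

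**Lemma 2.** *Let $v$ have height $l<L$. Then $U_v\subseteq O_v$ for all weights, and a.s. $U_v=O_v$. In particular, $\dim U_v=\min\{n_l,m_l\}$ a.s.*

**Proof.** Let $u$ be the sibling of $v$. Expanding (3) from the root down to their parent gives, up to the order of modes,

$$
\mathcal A=\sum_{i\in I_l}\phi_v^i\otimes\phi_u^i\otimes E^i, \tag{6}
$$

where the $E^i$ are tensors on the remaining modes. Hence $U_v\subseteq O_v$.

Suppose all weights are positive. Every channel is then nonzero and entrywise nonnegative. The same is true of every $E^i$: this holds at the root, and it persists at each downward step because every input enters a new channel with positive weight.

By Lemma 1, we can choose positive weights in the subtree of $v$ with $\dim O_v=\min\{n_l,m_l\}$. Copy them to the subtree of $u$, and choose all other weights positive. Summing (6) over the indices of the remaining modes gives

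$$\sum_i c_i\,\phi_v^i(\phi_v^i)^{\mathrm T},\qquad c_i>0.$$

This positive semidefinite matrix has column space $O_v$, and its columns lie in $U_v$. So a minor of order $\min\{n_l,m_l\}$ of the matricization at $v$ is nonzero for these weights. It is therefore nonzero a.s. ∎

The next lemma applies, after substitution, the classical argument that secant varieties grow until they fill the space (see Ådlandsvik, 1987).

**Lemma 3.** *Let $m,t\ge1$ and $1\le q\le n$ satisfy $2(q-1)(m-1)<t(m^2-n+1)$. For $x_i,y_i\in\mathbb R^m$ and $c_i\in\mathbb R^t$, $i\in[n]$, put*

$$
P=\operatorname{span}\{x_iy_i^{\mathrm T}:i>q\},\qquad
W=P+\operatorname{span}\Big\{\sum_{i=1}^nc_{i\gamma}x_iy_i^{\mathrm T}:\gamma\in[t]\Big\}.
$$

*For almost every choice of the vectors, $R(W)=n$. If $q=n$, then $\sum_ix_i\otimes y_i\otimes c_i$ also has border rank $n$ for almost every choice.*

**Proof.** The upper bounds are immediate. The hypothesis forces $n\le m^2$. Since rank-one matrices span all matrices, $\dim P=n-q$ for almost every choice. Fix such a $P$.

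Let $\mathcal H=(\mathbb R^{m\times m}/P)\otimes\mathbb R^t$. Let $X_j\subseteq\mathcal H$ be the set of sums of $j$ elements of the form $(xy^{\mathrm T}+P)\otimes c$, with $X_0=\{0\}$. Let $\Sigma$ be the real Zariski closure of $X_{q-1}$.

A dense subset of $X_{q-1}$ is obtained by normalizing the first coordinates of each $x$ and $y$ to $1$. Hence

$$
\dim\Sigma\le(q-1)(2m-2+t)<t(m^2-n+q)=\dim\mathcal H,
$$

where the strict inequality is a rearrangement of the hypothesis.

Suppose $X_q\subseteq\Sigma$. For every $\xi\in X_1$ we then have $X_{q-1}+\xi\subseteq\Sigma$. Taking closures gives $\Sigma+\xi\subseteq\Sigma$. But $0\in\Sigma$, and every element of $\mathcal H$ is a finite sum of elements of $X_1$. Thus $\Sigma=\mathcal H$, a contradiction.

Some polynomial therefore vanishes on $\Sigma$ but not on all of $X_q$. It follows that, for almost every choice,

$$z=\sum_{i\le q}(x_iy_i^{\mathrm T}+P)\otimes c_i\notin\Sigma.$$

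If $R(W)\le n-1$, substitution puts $W/P$ in the span of the images of $q-1$ products. The slices of $z$ lie in $W/P$, so $z\in X_{q-1}$, a contradiction.

When $q=n$ we have $P=0$, and $\Sigma$ contains every tensor of border rank less than $n$. This proves the last claim. ∎

**Lemma 4.** *Consider growth rate $k<L$, with $m_{k-1}=n_{k-2}$. Assume either that $k\ge2$ and $r_{k-1}\le\min\{M,r_0\}$, or that $k=1$, $r_1\ge2$ and $2r_0\le M$. For every $v$ of height $k$, the border rank of $\mathcal A_v$ is a.s. $n_{k-1}$.*

**Proof.** Put $m=n_{k-2}$ and $b=r_{k-1}$, so $n_{k-1}=m+b$. The upper bound follows from (6).

Condition on the weights at heights below $k-1$. Since $J_{k-1}=I_{k-2}$, the forwarded outputs of $v'$ and $v''$ are a.s. bases of $S_{v'}$ and $S_{v''}$. In these bases the new outputs are the weight vectors themselves, which we write as $x_\gamma,y_\gamma\in\mathbb R^m$ for $\gamma\in[b]$.

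Node $v$ forwards every input except those labelled by $[M]$. Thus $O_v$ contains the matrices $e_ie_i^{\mathrm T}$ for $i\notin[M]$ and the matrices $x_\gamma y_\gamma^{\mathrm T}$. Subtracting multiples of these from the new outputs of $v$ shows that it also contains

$$D_\beta=\sum_{d\in[M]}a_d^{v,\beta}e_de_d^{\mathrm T},\qquad \beta=1,\dots,r_k.$$

Set $\Pi=\sum_{i\notin[M]}e_ie_i^{\mathrm T}$ and $Z_2=\sum_\gamma x_\gamma y_\gamma^{\mathrm T}$. Take $(Z_0,Z_1)=(D_1+\Pi,\Pi)$ if $k\ge2$, and $(Z_0,Z_1)=(D_1,D_2)$ if $k=1$. By Lemma 2, all three matrices lie in $U_v$ a.s. The tensor with these slices is then an image of $\mathcal A_v$ under linear maps on the factors.

In both cases we can choose the weights at $v$ so that $Z_0=I$ and $Z_1$ is a diagonal $0/1$ matrix with at least $b$ ones and at least $b$ zeros. Choose distinct positions $i_1,\dots,i_b$ of ones and $j_1,\dots,j_b$ of zeros, and take $x_\gamma=y_\gamma=e_{i_\gamma}+e_{j_\gamma}$. Then

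$$
Z_1Z_2-Z_2Z_1=\sum_\gamma\left(e_{i_\gamma}e_{j_\gamma}^{\mathrm T}-e_{j_\gamma}e_{i_\gamma}^{\mathrm T}\right)
$$

has rank $2b$. The minors of the matrix in (2) are rational functions of the weights, so that matrix has rank at least $2b$ a.s. Strassen's bound gives border rank at least $m+b$. ∎

## B Deferred Proofs

### B.1 Proof of Proposition 1

For a standard circuit, expansion (6) at a node $v$ of height $l+1$ writes $\mathcal A_v$ as a sum of $r'_l$ rank-one terms. This proves necessity, and taking limits proves the statement on approximation.

Conversely, suppose $r'_l\ge w_l(\mathcal A)$ for all $l$. At each node $v$ of height $l+1$, choose $r'_l$ products $x_\alpha\otimes y_\alpha$ whose span contains $U_v$, padding with zeros if needed.

The projections onto $U_{v'}$ and $U_{v''}$, applied to their respective modes, fix $\mathcal A$. Hence $U_v\subseteq U_{v'}\otimes U_{v''}$. After applying these projections, we may assume $x_\alpha\in U_{v'}$ and $y_\alpha\in U_{v''}$.

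Use $x_\alpha$ and $y_\alpha$ as the channels of $v'$ and $v''$. Every channel of an internal node $u$ now lies in $U_u$, and so in the span of the products chosen at $u$. At the root, $\mathcal A\in U_{\rm root}$. This defines the required circuit. ∎

### B.2 Proof of Theorem 4.1

At the root, $\mathcal A_v$ is a matrix of rank $\dim U_{v'}$. By Lemmas 1 and 2, this rank is at most $\omega_{L-1}$, with equality a.s. Rank and border rank agree for matrices.

Now let $v$ have height $l+1<L$. The space $U_v$ lies in $S_v$, which has a basis of at most $m_{l+1}$ products. Hence $\operatorname{rank}\mathcal A_v\le\omega_l$.

**(a)** By Lemma 2, $\mathcal A_v$ a.s. has matricizations of ranks $\min\{n_l,m_l\}$ and $\min\{n_{l+1},\omega_l\}$. Under either hypothesis, one of these is at least $\omega_l$.

**(b)** Write $m=m_l$, $n=n_l$ and $t=r_{l+1}$. Inequality (5) implies $n\le m^2$, so $\omega_l=n$.

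Condition on the weights at heights below $l$. By Lemma 1, a.s. $S_{v'}$ and $S_{v''}$ have dimension $m$ and the forwarded outputs in each are independent. Extend these outputs to bases. Let $x_i,y_i\in\mathbb R^m$, $i\in I_l$, be the coordinates of all outputs of $v'$ and $v''$, and put $c_i=(a_i^{v,\gamma})_{\gamma\in B_{l+1}}$.

For $i\in J_l$, the $x_i$ are distinct standard basis vectors, and so are the $y_i$. The remaining $x_i,y_i$ and all the $c_i$ have a joint density, since they form a surjective linear image of the weights at $v',v'',v$.

Change the two bases by independent Gaussian $m\times m$ matrices $g,h$. This a.s. preserves rank and border rank. The forwarded vectors become distinct columns of $g$ and $h$, and conditionally on $g,h$ the other vectors still have a joint density. Thus the whole family $(gx_i,hy_i,c_i)_{i\in I_l}$ has a joint density.

Order $I_l$ with $J_{l+1}$ last. By Lemma 2 and (3), $U_v=O_v$ is a.s. the space $W$ of Lemma 3 for this family, with $q=q_l$. Hence $\operatorname{rank}\mathcal A_v=n$.

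Finally, the $t$ new outputs of $v$ lie in $U_v$. So $\sum_i gx_i\otimes hy_i\otimes c_i$ is an image of $\mathcal A_v$ under linear maps on the factors. Under the stronger inequality, Lemma 3 with $q=n$ gives this tensor border rank $n$. ∎

### B.3 Proof of Theorems 5.1 and 5.2(a)

Theorem 4.1 gives $G_w\le\Gamma$. By Proposition 1, Theorem 5.1 follows if some tight layer attains the maximum defining $\Gamma$. Theorem 5.2(a) follows if some border-tight layer attains it.

**Reduction to three cases.** We have

$$
n_{l+1}-n_l=r_{l+1}-r_{l-k}. \tag{7}
$$

By Theorem 4.1(a), a layer $l\le L-2$ is border-tight whenever (7) is nonnegative. This covers all $l\le k-2$. It covers $l=k-1$ if $r_k\ge M$, and all $l\ge k$ if $\lambda\ge1$.

All layers are therefore border-tight if $k\ge L$. The same holds if $r_k\ge M$ and either $\lambda\ge1$ or $k=L-1$. It remains to treat $k<L$ in these cases:

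1. $\lambda>1$ and $r_k<M$.
2. $\lambda\le1$ and $r\le M$.
3. $\lambda<1$, $r>M$, and either $k\le L-2$ or $r_k<M$.

In all three, $\lambda\le M$. For $l\ge1$ we then have $n_l\le(1+\lambda)n_{l-1}$ and $n_{l-1}\ge r_{l-1}+r_{l-2}\ge1+\lambda$. Thus $n_l\le n_{l-1}^2$, and induction in (4) gives

$$
m_{l+1}=\min\{n_l,M^{2^{l+1}}\}. \tag{8}
$$

**Case 3.** By (7), $n_{L-1}\le n_{L-2}$, so $\omega_{L-1}=\min\{n_{L-1},M^{N/2}\}$. Since $M\le r/\lambda$, every $l\le L-2$ satisfies

$$
\frac{n_l}{r_l}\le\sum_{q=0}^k\lambda^{-q}=\frac{n_{L-1}}{r_{L-1}},
\qquad
\frac{M^{2^{l+1}}}{r_l}\le\frac{M^{N/2}}{r_{L-1}}.
$$

By (8), the border-tight layer $L-1$ attains $\Gamma$.

**Cases 1 and 2.** Here $n_0\le2M\le M^2$. Together with $n_l\le n_{l-1}^2$, this gives $m_l=n_{l-1}$ for all $l$. In Case 2, equation (7) also gives $n_l\le m_l$ for $l\ge k$. So in both cases every layer other than $k-1$ is border-tight.

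At layer $k-1$, write $m=m_{k-1}=|J_{k-1}|$ and $n=m+r_{k-1}$. We have $q_{k-1}=M\le m$. If $r_{k-1}<m$, then $n\le2m-1$, and

$$
m^2-n+1>(m-1)^2,\qquad 2(M-1)(m-1)\le2(m-1)^2,\qquad 2(n-1)(m-1)\le4(m-1)^2.
$$

Theorem 4.1(b) therefore yields:

$(*)$ If $r_{k-1}<m$, then layer $k-1$ is tight for $r_k\ge2$ and border-tight for $r_k\ge4$.

*Suppose $k\ge2$.* In Case 2, layer $k-1$ is border-tight by Lemma 4. In Case 1, $r_{k-1}<M\le m$. Also $r_k\ge r_2\ge4$, because $r_0<r_1<r_2$ is a geometric progression of positive integers. The layer is border-tight by $(*)$.

*Suppose $k=1$ and $r\ge\lambda M$.* Since $r\le M$, we are in Case 2, and

$$\omega_0/r_0=1+M/r\le1+1/\lambda=\omega_1/r_1.$$

So a layer other than $0$ attains $\Gamma$, and it is border-tight.

*Suppose $k=1$ and $r<\lambda M$,* that is, $r^2<r_1M$. Then $r<M$ in both cases, and $r_1\ge2$ because the parameters are non-exceptional. By $(*)$, layer $0$ is tight, and it is border-tight if $r_1\ge4$.

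If instead $r_1\le3$ and $M\ge10$, then $2r\le M$. Indeed, $2r>M$ would give $r\ge6$ and $r^2\ge6r>3M\ge r_1M$. So Lemma 4 makes layer $0$ border-tight. This completes all cases.

**Formula (1).** In Case 2, $\omega_l=n_l$ for all $l$, and

$$
\frac{n_l}{r_l}=\begin{cases}\sum_{q=0}^l\lambda^{-q}+\lambda^{-l}M/r,&l<k,\\[2pt] \sum_{q=0}^k\lambda^{-q},&l\ge k.\end{cases}
$$

The first expression increases with $l$. The maximum is thus attained at $l=k-1$ or $l=k$, which gives (1). ∎

### B.4 Proof of Theorem 5.2(b)

We are in Case 2 above, so $m_l=n_{l-1}$ and $\omega_l=n_l$. The standard circuit of widths $n_l$ simulates the dense circuit and inherits its sharing. It suffices to prove that every layer remains border-tight.

We first show by induction that the inputs at each height $l<L$ are a.s. independent. This is clear for $l=0$. Assume it at height $l$, and put $m=n_{l-1}$. The forwarded outputs are independent and the new outputs have a density on $S_v$, so $\dim O_v=\min\{n_l,m\}$ a.s.

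The inputs at the next height are the squares $\phi_v^i\otimes\phi_v^i$. If $n_l\le m$, they are independent because the outputs are. Otherwise $l<k$, so $m\ge M\ge3$ and

$$n_l\le2m\le m(m+1)/2.$$

The forwarded squares are independent. Squares span the symmetric tensors in $S_v\otimes S_v$, so each new square a.s. increases the dimension by one. This completes the induction.

The proof of Lemma 2 now applies with positive shared weights, since sibling subtrees already agree. The proof of Lemma 4 also applies, since its chosen point has $x_\gamma=y_\gamma$. As in Appendix B.3, matricization ranks make every layer other than $k-1$ border-tight, and Lemma 4 handles layer $k-1$. ∎

### B.5 Proof of Theorem 5.3

Here $\lambda=1/r$ and $r<M$. The discussion of Case 2 in Appendix B.3 gives $w_l/r_l=1+r$ a.s. for $l\ge1$, and $\Gamma=1+M/r$. It remains to find $w_0$.

**Reduction to a nullity.** Let $v$ have height $1$. Let $X,Y\in\mathbb R^{M\times r}$ have the new outputs $x_\gamma,y_\gamma$ of its children as columns. By Lemma 2, a.s.

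$$U_v=\operatorname{span}\{x_1y_1^{\mathrm T},\dots,x_ry_r^{\mathrm T},D\},$$

where $D$ is the invertible diagonal matrix of weights that $v$ assigns to the features. The $r$ products are independent a.s., and

$$
R(U_v)=r+\min_{C\text{ diagonal}}\operatorname{rank}(D-XCY^{\mathrm T}).
$$

The lower bound here is substitution. For the upper bound, add a rank decomposition of $D-XCY^{\mathrm T}$ to the $r$ products.

Put $K_v=Y^{\mathrm T}D^{-1}X$. Matrices $I-AB$ and $I-BA$ have equal nullity, so

$$
R(U_v)=M+r-\nu(K_v),\qquad \nu(K):=\max_{C\text{ diagonal}}\dim\ker(I-CK).
$$

Given $D$ and a full-rank $X$, the map $Y\mapsto K_v$ is linear and surjective. The matrices $K_v$ thus have positive densities, and they are independent for different $v$.

**Bounds on $\nu$.** Taking $C=\operatorname{diag}(1/K_{11},0,\dots,0)$ shows that $\nu(K)\ge1$ a.s.

If the diagonal of $C$ has support $T$, then $I-CK$ has the same nullity as $C_{TT}^{-1}-K_{TT}$. Square matrices of nullity at least $j$ form a variety of codimension $j^2$. Adding arbitrary diagonal matrices increases its dimension by at most $|T|$. So, outside a null set of $K$, nullity $j$ requires $j^2\le|T|\le r$.

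Hence $M+r-\lfloor\sqrt r\rfloor\le w_0\le M+r-1$ a.s. Since $1+r\le1+(M-1)/r$, the stated inequalities follow.

**The case $r=4$.** Outside a null set, $\nu(K)=2$ exactly when rank $2$ can be reached by changing all four diagonal entries of $K$. That this completion problem has two typical outcomes is known (Bernstein et al., 2018, Example 3.1). We include a short verification.

For $\varepsilon=\pm1$, put

$$
K^\varepsilon=\begin{pmatrix}Q&H\\H&\varepsilon Q\end{pmatrix},\qquad
Q=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad
H=\begin{pmatrix}1&1\\1&-1\end{pmatrix}.
$$

Consider a matrix $\begin{pmatrix}Z_1&H_1\\H_2&Z_2\end{pmatrix}$ with invertible $2\times2$ blocks $H_1,H_2$. It has rank $2$ if and only if $\delta:=\det Z_1\ne0$ and $\delta Z_2=H_2\operatorname{adj}(Z_1)H_1$. The diagonal of $Z_2$ is free, so only the two off-diagonal equations matter. If $x,y$ are the diagonal entries of $Z_1$, the equations at $K^\varepsilon$ are

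$$
y-x+2=\varepsilon\delta,\qquad y-x-2=-\varepsilon\delta,\qquad \delta=xy+1.
$$

They give $y=x$, $\delta=2\varepsilon$ and $x^2=2\varepsilon-1$.

For $K$ near $K^\varepsilon$, the first two equations still determine $y$ and $\delta$ as affine functions of $x$. The third remains a quadratic whose discriminant has the same sign. Near $K^{-1}$ there is therefore no real solution. Near $K^{+1}$ there is a solution with all four diagonal entries close to $1$, and these differ from the diagonal entries of $K$, which are close to $0$.

So each of the events "$\nu(K_v)=1$ for all $v$" and "$\nu(K_v)=2$ for all $v$" has positive probability. They give $w_0=M+3$ and $w_0=M+2$, respectively. For $M\ge18$, both values satisfy $w_0/4\ge5=w_1/r_1$, so layer $0$ determines the gain. Hence $G_w=1+(M-1)/4$ and $G_s=1+(M-2)/4$. ∎
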